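# Block diving can be exponentially slower than enumeration: the worst case of Pivot, Cut, and Dive

Claude

*Autonomous unpublished manuscript*

**Abstract** The Pivot, Cut, and Dive heuristic of Eckstein and Nediak fixes a block of binary variables, searches the resulting subproblem, and excludes it by a vertex cut if the search fails. We determine the worst-case growth rate of the number of these diving steps. With $p$ binary variables there are fewer than $3^p$, and the base 3 cannot be lowered. For every $\rho<3$ we construct feasible mixed 0-1 problems, with $O(p)$ variables and constraints and solvable by branching on one variable, on which the heuristic dives at least $\rho^p$ times before finding a feasible solution. The lower bound holds for the quadratic merit function. It also holds, with probability exponentially close to one, for a merit function whose parameters are drawn independently from any fixed distribution, on which the instances may depend. If blocks are limited to $s$ variables, the worst-case base is $3-\Theta((\log s)/s)$, and it already exceeds 2 for $s=6$. A small change in block selection restores base 2.

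**Keywords** Integer programming · Diving · Vertex cut · Worst-case analysis

This paper studies the effort needed by the heuristic of Eckstein and Nediak (2007) to find a feasible solution of a problem

$$\min\{\mathbf c^\top\mathbf x:\ \mathbf A\mathbf x=\mathbf b,\ \ \mathbf l\le\mathbf x\le\mathbf u,\ \ x_i\in\{0,1\}\ \ \forall i\in I\}.\tag{1}$$

We write $p=|I|$, and $P$ for the feasible region of the linear programming (LP) relaxation.

The heuristic pivots to reduce a concave merit function. At a fractional local minimum, it either adds a convexity cut in the sense of Tuy (1964) and Balas (1971), or *dives* by fixing a block of nearly integral variables. A failed dive is followed by a *vertex cut*, which is a canonical cut in the sense of Balas and Jeroslow (1972). Eckstein and Nediak prove finite termination for bounded $P$ by a compactness argument. We know of no subsequent analysis of the number of dives.

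Exponential lower bounds for branch and bound go back to Jeroslow (1974). Dadush and Tiwari (2020) give compact mixed problems requiring $2^p/p$ nodes under general branching, and Gläser and Pfetsch (2023) obtain superpolynomial bounds for compact pure problems. Such results bound the smallest possible tree, so they cannot exceed the cost of enumerating all $2^p$ assignments. They also concern proofs of infeasibility, whereas a heuristic looks for a solution.

Particular algorithms have been analyzed as well. Dey et al. (2024) show that strong branching can build a tree exponentially larger than necessary, although any variable-branching tree has at most $2^p$ leaves. Dey et al. (2018) bound the running time of randomized feasibility pumps on structured problems.

One might expect block diving to obey the same $2^p$ limit, since its cuts prevent it from returning to any assignment that it has ruled out. We show that it does not. Its subproblems are faces of the unit cube, and these may overlap. As is familiar from LP methods in propositional logic (Blair et al. 1986), a vertex cut is satisfied as soon as two of its variables equal $1/2$. A face can therefore remain LP-feasible long after all of its vertices have been excluded. The resulting count resembles that of Chandra and Markowsky (1978) for prime implicants, of which a Boolean function can have nearly $3^p$. The main difficulty is to make the actual heuristic visit so many faces on a small instance, regardless of how it breaks ties and even when its merit function is random.

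Section 1 describes the procedure and proves the upper bounds. Section 2 constructs the instances. Section 3 gives a remedy and discusses the scope of the results.

## 1 Mathematical structure of the diving layer

### 1.1 The procedure

The merit function is $\psi(\mathbf x)=\sum_{i\in I}\phi_{\tilde x_i}(x_i)$, with parameters $\tilde x_i\in(0,1)$ and

$$\phi_{\tilde x}(t)=\begin{cases}1-(t-\tilde x)^2/\tilde x^2,&t\le\tilde x,\\ 1-(t-\tilde x)^2/(1-\tilde x)^2,&t\ge \tilde x.\end{cases}$$

The *quadratic* merit function has all $\tilde x_i=1/2$. The *random* one draws the parameters independently and uniformly. Rounding works with $f=\psi+w\,\mathbf c^\top\mathbf x$, where $w=0$ in the ratio method, and $w>0$ in the sum method and its Frank-Wolfe variant.

Each call of the recursive procedure starts at an optimal vertex of its LP relaxation. It repeats the following steps until it finds an integer-feasible point or its relaxation becomes empty.

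1. *Rounding.* We use only two properties, shared by all three variants.
   - **(R1)** A move from $\mathbf x$ to $\mathbf x'\ne\mathbf x$ is either a pivot with $f(\mathbf x')<f(\mathbf x)$, or a sequence of pivots with $\nabla f(\mathbf x)^\top(\mathbf x'-\mathbf x)<0$.
   - **(R2)** Rounding fails, at a fractional vertex $\bar{\mathbf x}$, only if no single pivot from the current basis lowers $f$.

   After a failure, the procedure may draw a new merit function and resume rounding.

2. *Block selection.* Scan the unfixed binary variables by increasing $\min\{\bar x_i,1-\bar x_i\}$, placing each in $Q_0$ or $Q_1$ according to its nearest integer. Stop before the depth
$$d=\frac{1-\sum_{i\in Q_0}\bar x_i-\sum_{i\in Q_1}(1-\bar x_i)}{\sqrt{|Q_0|+|Q_1|}}$$
falls below a fixed $d^*\in(0,1/(2\sqrt p)]$. The set $Q_0\cup Q_1$ is the *block*.

3. *Convexity cut.* Let $\overline\psi(\mathbf x)=2\sum_{i\in I}\min\{x_i/\tilde x_i,(1-x_i)/(1-\tilde x_i)\}$. For each nonbasic variable $k$, let $\hat t_k\in(0,\infty]$ be the step at which its ray reaches $\overline\psi=0$. The convexity cut has depth $d_{\rm conv}=(\sum_k\hat t_k^{-2})^{-1/2}$. If $\gamma d_{\rm conv}\ge d$, where $\gamma>0$ is a constant, add it and go to step 5.

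4. *Diving step.* Fix the variables of $Q_0$ at 0 and those of $Q_1$ at 1. If this subproblem is LP-feasible, call the procedure on it. If no solution results, add the vertex cut
$$\sum_{i\in Q_0}x_i+\sum_{i\in Q_1}(1-x_i)\ge1.\tag{2}$$

5. *Feasibility recovery.* Backtrack to a still feasible vertex visited by step 1 of this call, or reoptimize $\mathbf c^\top\mathbf x$, or optimize a surrogate objective. The surrogate is $w'\mathbf c^\top\mathbf x$, with $w'>0$, plus a term $\pm x_i$ for each binary variable that is within $\epsilon$ of 0 or 1 at $\bar{\mathbf x}$.

A cut stays in force for the rest of the call that added it, including that call's later subproblems, and is discarded when the call returns. We assume that rounding does not cycle and that the number of merit function changes is finite.

We also consider *blocks limited to $s$ variables*, meaning that step 2 additionally stops when $|Q_0\cup Q_1|=s$. For bounded $P$, the procedure terminates by Proposition 1.13 of Eckstein and Nediak (2007). That proof also applies to limited blocks, since every dive fixes a variable and every cut has depth at least $d^*$.

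The function $\phi_{\tilde x}(t)+t^2$ is concave. Hence, for any convex combination and any two points,

$$f\Big(\sum_k\theta_k\mathbf x^k\Big)\ge\sum_k\theta_kf(\mathbf x^k)+\sum_{k<k'}\theta_k\theta_{k'}\|\mathbf x^k_I-\mathbf x^{k'}_I\|^2,\tag{3}$$

$$\nabla f(\mathbf x)^\top(\mathbf x'-\mathbf x)\ge f(\mathbf x')-f(\mathbf x)+\|\mathbf x'_I-\mathbf x_I\|^2.\tag{4}$$

### 1.2 Counting subproblems

A diving step, together with the fixings already in force, determines a proper face of $[0,1]^I$.

**Proposition 1.1** *No two diving steps of a run determine the same face. A run therefore has at most $3^p-1$ diving steps.*

*Proof* A step made within the subproblem of another fixes strictly more variables. Suppose that two steps not related in this way determine the same face $F$. In the last call containing both, consider the dive that is, or leads to, the earlier step. Its face $G$ contains $F$, and its vertex cut is in force at the later step.

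The point $\bar{\mathbf x}_I$ generating the later step thus has $L_1$-distance at least 1 from $G$. Its distance from $F\subseteq G$ is less than 1, since $d>0$. This is a contradiction. □

### 1.3 Limiting the block size

Let $\rho_s\in[2,3)$ be the root of
$$(\rho-1)^{s-1}(\rho-1+s)=2^s .$$
Then $\rho_1=2$, $\rho_2=\sqrt5$ and $\rho_6<2.54$. With $u=\rho_s-1$, the equation reads $u=2(1+s/u)^{-1/s}$, so
$$\rho_s=3-\frac{2\ln s}{s}+O(1/s).$$

The next proof assigns disjoint random events to the objects being counted, in the manner of Lubell (1966).

**Proposition 1.2** *A run in which every block has at most $s$ variables has at most $p(2p+1)^s\rho_s^{\,p}$ diving steps.*

*Proof* Put $a=1/\rho_s\le1/2$. Draw $\boldsymbol\zeta\in\{0,1\}^I$ uniformly, and independently *mark* each $i\in I$ with probability $a$. For each call $v$, choose a point $\mathbf x^v$ of its initial relaxation. Let $\mathcal E_v$ be the event that

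1. $\zeta_i=x^v_i$ whenever $x_i^v\in\{0,1\}$;
2. $i$ is marked whenever $x_i^v$ is fractional;
3. each block fixed on the way to $v$ contains at most one marked index.

These blocks are disjoint, and $\mathbf x^v$ is integral on them. The probability of $\mathcal E_v$ therefore factors. An index outside the blocks contributes $1/2$ or $a$. A block of size $t\le s$ contributes
$$2^{-t}\big((1-a)^t+ta(1-a)^{t-1}\big)=a^t(u/2)^t(1+t/u)\ge a^t,$$
because $1+t/u\ge(1+s/u)^{t/s}=(2/u)^t$. Thus $\Pr(\mathcal E_v)\ge a^p$.

Let $v$ and $v'$ be distinct calls at the same recursion depth, with $v$ the earlier. Let $Q$ be the block leading toward $v$ from their last common ancestor. Then $\mathbf x^{v'}$ satisfies the vertex cut of $Q$.

Suppose both events occur. By condition 1, each variable of $Q$ that is integral in $\mathbf x^{v'}$ has the same value as in $\mathbf x^v$, and contributes zero to (2). Each fractional variable contributes less than one, so at least two variables of $Q$ are fractional in $\mathbf x^{v'}$. Both are marked, contradicting condition 3 for $v$.

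The events at a given depth are thus disjoint, and there are at most $\rho_s^p$ calls at that depth. Only calls at depths $0,\dots,p-1$ can dive. By Proposition 1.1, each makes at most $(2p+1)^s$ dives of its own. □

## 2 Worst-case instances

### 2.1 Statement of the lower bound

Call a nonempty family $\mathcal B$ of $s$-subsets of $\{1,\dots,q\}$ a *packing* if $|B\setminus B'|\ge2$ for all distinct $B,B'\in\mathcal B$. Associate with it the number $N=(2^s-1)|\mathcal B|$.

**Example 2.1** Following Graham and Sloane (1980), group the $s$-subsets by the sum of their elements modulo $q$. Exchanging one element changes this sum, so every class is a packing, and some class has at least $\binom qs/q$ members. For $q=\lfloor3s/2\rfloor$, Stirling's formula gives $N=\Omega(3^q/q^{3/2})$, whence
$$N^{1/q}\ge3-\frac{3\ln s}{s}-O(1/s).$$
For a small example, take the complements of the twelve lines of the affine plane of order 3. Here $q=9$, $s=6$, $N=756$ and $N^{1/q}>2.08$.

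Fix a probability distribution $\mathcal D$ on $(0,1)$. A merit function is *drawn from $\mathcal D$* if its parameters are independent with this distribution. A point mass at $1/2$ gives the quadratic merit function.

The mean $\Phi(t)=\mathbb E\,\phi_{\tilde x}(t)$ is continuous on $[0,1]$ by dominated convergence. It vanishes at both ends and satisfies $\Phi(t)\ge t(1-t)$. Set $\Phi_0=1/2000$, and choose $\epsilon_0\in(0,1/4)$ with $\Phi(\epsilon_0),\Phi(1-\epsilon_0)<\Phi_0$.

**Theorem 2.2** *Fix $\mathcal D$ and constants $w\ge0$, $w'>0$, $\gamma>0$ and $\epsilon\le\epsilon_0$. Let $\rho>1$, and suppose that either*

*(a) blocks are unlimited and $\rho<3$, or*

*(b) blocks are limited to $s\ge3$ variables and $\rho<N^{1/q}$ for some packing of $s$-subsets of $\{1,\dots,q\}$.*

*Then there are problems (1), with $p$ arbitrarily large, having the following properties.*

1. *The problem has $O(p)$ variables and constraints and rational data of $O(\log p)$ bits each, and $P$ is bounded.*
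2. *It has a unique feasible solution, and one branching on a single variable solves it.*
3. *There is a set of "typical" merit functions, containing a draw from $\mathcal D$ with probability $1-e^{-\Omega(p)}$, such that every run using only typical merit functions makes at least $\rho^p$ diving steps before finding the solution.*

Define the *worst-case base* as the limit superior of the $p$th root of the largest number of diving steps on problems with $p$ binary variables. Combining the theorem with Example 2.1 and Sect. 1 gives:

**Corollary 2.3** *With unlimited blocks, the worst-case base is exactly 3. With blocks limited to $s$ variables, it lies between*
$$3-\frac{3\ln s}{s}-O(1/s)\qquad\text{and}\qquad 3-\frac{2\ln s}{s}+O(1/s).$$
*For $s=6$ it lies between $2.08$ and $2.54$.*

The rest of this section proves the theorem. Most of the binary variables are divided into $L$ levels of $q$ variables each. At each level, the heuristic will dive on $N$ overlapping faces, and each of these dives will lead to the next level. A small fraction of the binary variables serve as *guides*. They dominate the changes in merit, but are too fractional to enter these blocks, so all levels can share them.

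### 2.2 Parameter selection

We need a packing, a constant $\kappa>0$ and a rational $\eta>0$ with
$$N^{1/(q(1+\kappa))}>\rho,\qquad \eta\le\frac1{s+1},\qquad 2\eta\le\epsilon_0,\qquad \Phi(2\eta)\le\frac{\kappa}{2000}.\tag{5}$$
In case (b), take $\kappa$ and then $\eta$ small enough. In case (a), take $\kappa$ with $3^{1/(1+\kappa)}>\rho$, use the first packing of Example 2.1, and set $\eta=1/(s+1)$. Then (5) holds for large $s$.

Put $T=10+8/\kappa$ and $H=\eta/(1000s)<10^{-4}$. Choose an integer $M>N$ with
$$\frac{\gamma T}{\sqrt{M-1}}<\frac{\eta}{\sqrt s}.\tag{6}$$
By continuity, there are rationals $\alpha_j\in(\epsilon_0,1/4)$ and $\beta_j\in(3/4,1-\epsilon_0)$, $j=1,\dots,M$, such that
$$\Phi(\alpha_j),\Phi(\beta_j)\in\begin{cases}(\Phi_0,\ \Phi_0+H),&j\le N,\\(\Phi_0+4H,\ \Phi_0+5H),&j>N.\end{cases}\tag{7}$$
All these quantities are now constants. The number of levels $L$ is assumed sufficiently large throughout.

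### 2.3 Patterns and guides

List as $(B_j,\sigma_j)$, $j=1,\dots,N$, all pairs with $B_j\in\mathcal B$ and $\sigma_j\in\{0,1\}^{B_j}\setminus\{\mathbf 0\}$. We call these *patterns*. The vertex cut of pattern $j$ is $\Delta_j(\mathbf y)\ge1$, where
$$\Delta_j(\mathbf y)=\sum_{h\in B_j}|y_h-\sigma_j(h)|$$
is affine on $[0,1]^q$.

For $j\le N$, let $\mathbf e^j\in[0,1]^q$ equal $\sigma_j$ on $B_j$ and $1/2$ elsewhere. Obtain $\mathbf g^j$ from $\mathbf e^j$ by replacing 0 with $\eta$ and 1 with $1-\eta$. For $N<j\le M$, let all entries of $\mathbf g^j$ be $1/2$. For $j\le N$ and $k\ne j$,

$$\Delta_j(\mathbf e^j)=0,\qquad\Delta_j(\mathbf e^k)\ge1\ \ (k\le N),\qquad\Delta_j(\mathbf 0)\ge1,\tag{8}$$

$$0<\Delta_j(\mathbf g^j)=s\eta\le1-\eta,\qquad\Delta_j(\mathbf g^k)\ge1+\eta.\tag{9}$$

Indeed, on $B_j$, a different pattern has either an opposite entry or two entries equal to $1/2$. For (9), note also that each of the $s\ge3$ terms is at least $\eta$.

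Next let $k_0=\lceil8\ln(LM+1)\rceil$. A Hamming ball of radius $k_0/4$ contains at most a fraction $e^{-k_0/8}$ of $\{0,1\}^{k_0}$. The greedy construction of Gilbert (1952) therefore gives $LM+1$ words, including zero, with pairwise distances at least $k_0/4$. Let $K$ be the least multiple of $k_0$ with $K\ge\kappa qL$, and repeat each word to length $K$.

Assign a distinct nonzero word to each pair $(\ell,j)$, with $\ell\le L$ and $j\le M$. Replace its zeros by $\alpha_j$ and its ones by $\beta_j$, and call the result $\mathbf z^{\ell j}$. Then:

**(G)** Any two of the vectors $\mathbf 0,\mathbf z^{11},\dots,\mathbf z^{LM}$ differ by at least $1/2$ in at least $K/4$ coordinates. Their squared distance is at least $K/16$.

### 2.4 The formulation

The binary variables are $\mathbf y^1,\dots,\mathbf y^L\in\{0,1\}^q$ and the guides $\mathbf z\in\{0,1\}^K$. Thus
$$p=qL+K=(1+\kappa)qL+O(\log L).$$

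The continuous variables describe a unit flow, as in polyhedral formulations of dynamic programs (Martin et al. 1990). There are three kinds of flow variable, all nonnegative and without upper bounds:

- $\lambda_{\ell j}$, for $\ell\le L$ and $j\le M$, is flow that stops at level $\ell$;
- $\mu_{\ell j}$, for $\ell<L$ and $j\le N$, is flow that continues to level $\ell+1$;
- $\nu$ is flow that exits at the start.

We also use variables $r_\ell\in[-1,1]$. Abbreviate $a_\ell=\sum_j\lambda_{\ell j}$ and $o_\ell=\sum_j\mu_{\ell j}$, except that $o_1$ also includes $\nu$. Read $\mu_{Lj}$ as zero. The problem is

$$\min\ \lceil\sqrt p\,\rceil\sum_{\ell}\sum_{j\le N}\lambda_{\ell j}+p^2\sum_\ell o_\ell\tag{10}$$

subject to

$$a_1+o_1=1,\qquad a_\ell+o_\ell=\sum_j\mu_{\ell-1,j}\quad(\ell\ge2),\tag{11}$$

$$\mathbf y^\ell=\sum_j\lambda_{\ell j}\mathbf g^j+\sum_j\mu_{\ell j}\mathbf e^j+2\eta(a_1+\dots+a_{\ell-1})\mathbf 1\quad(\ell\le L),\tag{12}$$

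$$\mathbf z=\sum_{\ell,j}\lambda_{\ell j}\mathbf z^{\ell j},\tag{13}$$

$$\pm r_\ell\le a_\ell,\qquad\pm r_\ell\le o_\ell\quad(\ell\le L).\tag{14}$$

Slack variables put (14) in the form (1). These constraints do not restrict the flow. Their purpose is to prevent a single pivot from passing from one level to another.

A *route* is a point of $P$ whose flow is integral. One route has $\nu=1$, and all its binary variables are zero. Each other route has
$$\mu_{1j_1}=\dots=\mu_{\ell-1,j_{\ell-1}}=\lambda_{\ell j}=1$$
for some $\ell$, and its binary variables take the values
$$(\mathbf y^1,\dots,\mathbf y^L;\mathbf z)=(\mathbf e^{j_1},\dots,\mathbf e^{j_{\ell-1}},\mathbf g^j,2\eta\mathbf 1,\dots,2\eta\mathbf 1;\ \mathbf z^{\ell j}).$$
Routes have $\mathbf r=\mathbf 0$ and are vertices of $P$. By flow decomposition, every point of $P$ becomes a convex combination of routes when its $\mathbf r$ is replaced by zero.

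Property 1 of the theorem is now clear. All entries of the $\mathbf z^{\ell j}$ lie strictly between 0 and 1. Hence $z_1=1$ is LP-infeasible, while $z_1=0$ forces $\nu=1$. This proves property 2.

### 2.5 Typical merit functions

Call $\psi$ *typical* if both of the following hold:

- the total merit of the $qL$ variables $y^\ell_h$, all evaluated at $2\eta$, is at most $K/1000$;
- for every $(\ell,j)$, the merit of the guides at $\mathbf z^{\ell j}$ is within $HK$ of its expectation.

A sum of $m$ independent $[0,1]$-valued variables deviates from its mean by more than $t$ with probability at most $2e^{-2t^2/m}$ (Hoeffding 1963). By (5), the first sum has mean at most $K/2000$. A union bound over the $LM+1$ conditions shows that a draw from $\mathcal D$ is typical with probability $1-e^{-\Omega(p)}$. If $\mathcal D$ is a point mass, the draw is always typical. From now on, all merit functions are typical.

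Let $P(j_1,\dots,j_{\ell-1})$ be the face of $P$ on which $\mu_{1j_1}=\dots=\mu_{\ell-1,j_{\ell-1}}=1$. We say that a call is *regular at level $\ell$* if:

- its initial relaxation is such a face;
- its inherited fixings and cuts involve only $\mathbf y^1,\dots,\mathbf y^{\ell-1}$, which are constant on that face;
- the only cuts it has added so far are $\Delta_j(\mathbf y^\ell)\ge1$ for $j$ in some set $E\subseteq\{1,\dots,N\}$.

The root call starts out regular at level 1.

In a regular call, let $\mathbf x^j$ be the route in the face with $\lambda_{\ell j}=1$. We call these $M$ points *stations*. A station is a *trap* if $j\le N$ and a *hub* otherwise, and it is *live* if $j\notin E$. By (9), the live stations are exactly those that remain feasible, and they satisfy the call's own cuts strictly.

Subtract from $f$ the merit of $\mathbf y^1,\dots,\mathbf y^{\ell-1}$ and the amount $w(\ell-1)p^2$. Both are constant on the face, and afterward we still have $f\ge0$ there. Let $f_{\min}$ and $f_{\max}$ be the extreme values of $f$ over all $M$ stations.

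**Lemma 2.4** *Every trap has a smaller value of $f$ than every hub. Moreover, $f_{\max}-f_{\min}\le8HK$ and $f_{\max}\le K/300$.*

*Proof* By (7), the guides contribute between $(\Phi_0-H)K$ and $(\Phi_0+2H)K$ at a trap, and between $(\Phi_0+3H)K$ and $(\Phi_0+6H)K$ at a hub. The levels after $\ell$ contribute the same amount at every station, at most $K/1000$. The remaining terms are nonnegative and total at most $q+w\lceil\sqrt p\,\rceil=o(K)$. □

### 2.6 Rounding and probing

We first show that rounding cannot leave the stations.

**Lemma 2.5** *In a regular call, every move permitted by (R1) from a live station ends at a live station.*

*Proof* Let $\mathbf x^j$ be live, and let $\mathbf x'$ be any other route in the face. By (4), (G) and Lemma 2.4,
$$\nabla f(\mathbf x^j)^\top(\mathbf x'-\mathbf x^j)\ge-K/300+K/16>0 .$$
Since $f$ does not depend on $\mathbf r$, no feasible point improves on $\mathbf x^j$ in the linearized objective. It remains to consider an adjacent vertex $\mathbf x'$ with $f(\mathbf x')<f(\mathbf x^j)$. Let $\theta$ be the value of $o_\ell$ at $\mathbf x'$.

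We claim that $\theta\le1/2$. If none of the four constraints (14) for level $\ell$ is tight along the whole edge, then $r_\ell$ can be perturbed in both directions at the edge's midpoint. The edge then changes only $r_\ell$ and slack variables, so $\theta=0$. Otherwise, one of these constraints is tight along the edge. At $\mathbf x^j$ we have $a_\ell=1$ and $o_\ell=r_\ell=0$, so it must be one of $\pm r_\ell\le o_\ell$. At $\mathbf x'$ this gives $\theta=|r_\ell|\le a_\ell=1-\theta$, proving the claim.

Decompose the flow of $\mathbf x'$ into routes. Station $k$ receives weight $\lambda_k:=\lambda_{\ell k}$, and the other routes together receive weight $\theta$. Let station $m$ have the largest weight among the stations. Then
$$\sum_{k<k'}\lambda_k\lambda_{k'}\ge\tfrac12(1-\theta)(1-\theta-\lambda_m)\ge\tfrac14(1-\theta-\lambda_m).$$
Apply (3), retaining only the pairs that include a station. By (G) and Lemma 2.4,
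$$f(\mathbf x')\ge(1-\theta)f_{\min}+\frac K{16}\Big(\frac\theta2+\frac{1-\theta-\lambda_m}4\Big)\ge f_{\min}+\frac K{64}(1-\lambda_m).$$
Since $f(\mathbf x')<f_{\max}$, we obtain $1-\lambda_m\le512H<\eta/s$.

Each $\Delta_k$ takes values in $[0,s]$, so its values at $\mathbf x'$ and $\mathbf x^m$ differ by less than $\eta$. By (9), station $m$ is live, and none of the call's own cuts is tight at $\mathbf x'$.

Finally, every constraint tight at $\mathbf x'$ is also tight at $\mathbf x^m$:

- For bounds on flow and binary variables, this holds because $\mathbf x^m$ has positive weight in the decomposition.
- The inherited constraints, and those in (14) for earlier levels, are constant on the face.
- The constraints (14) for later levels are all tight at $\mathbf x^m$.
- At level $\ell$, the point $\mathbf x'$ has $a_\ell>1/2>o_\ell$. Only $\pm r_\ell\le o_\ell$ can be tight there, and both are tight at $\mathbf x^m$.
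- The bounds $\pm1$ on $\mathbf r$ are never attained.

A vertex is determined by its tight constraints, so $\mathbf x'=\mathbf x^m$. □

The stations are degenerate vertices, so we must check that probing sees the edges between them.

**Lemma 2.6** *In a regular call, consider any basis representing a live station $\mathbf x^j$. For each $k\ne j$, the variable $\lambda_{\ell k}$ is nonbasic, and its ray has direction $\mathbf x^k-\mathbf x^j$. If station $k$ is live, the corresponding pivot ends at $\mathbf x^k$.*

*Proof* The direction $\mathbf x^k-\mathbf x^j$ preserves all equations. It changes only $\lambda_{\ell k}$, $\lambda_{\ell j}$, $\mathbf y^\ell$, $\mathbf z$ and the slacks of the call's own cuts. Apart from $\lambda_{\ell k}$, all these variables are strictly within their bounds at $\mathbf x^j$, and hence basic.

A nonzero direction preserving the equations must change a nonbasic variable. Thus $\lambda_{\ell k}$ is nonbasic, and this is its ray. If station $k$ is live, a unit step is feasible. No longer step is feasible, because $\lambda_{\ell j}$ has then reached zero. □

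Suppose that rounding starts at a live station and some trap is live. By Lemma 2.5, it stays among the live stations, all of which are fractional. By Lemmas 2.4 and 2.6 and (R2), it cannot fail at a hub. It therefore fails at a live trap. Changing from one typical merit function to another does not affect this conclusion.

### 2.7 Cutting, diving and feasibility recovery

**Lemma 2.7** *At a live trap $\mathbf x^j$ of a regular call, step 2 selects pattern $j$ on $\mathbf y^\ell$, and step 3 rejects the convexity cut.*

*Proof* The $s$ variables $y^\ell_h$, $h\in B_j$, are at distance $\eta$ from their values in $\sigma_j$. Every other unfixed binary variable is at distance at least $2\eta$ from $\{0,1\}$. These $s$ variables are therefore scanned first. After $t\le s$ of them, the depth is
$$\frac{1-t\eta}{\sqrt t}\ge\frac\eta{\sqrt s}\ge d^*,$$
since $d^*\le 1/(2\sqrt p)$. In case (b), the scan now stops. In case (a) it also stops, because another variable would make the numerator at most $1-(s+2)\eta<0$.

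Now consider any of the $M-1$ rays of Lemma 2.6. By (G), at step $t>2$ at least $K/4$ guides are at distance at least $t/2-1$ from $[0,1]$. Each term of $\overline\psi$ is at most 2. Outside $[0,1]$, it is at most $-2$ times the distance to that interval. Along the ray, therefore,
$$\overline\psi\le2p-\frac K2\Big(\frac t2-1\Big).$$
It follows that $\hat t_k\le2+8p/K\le T$. Hence $d_{\rm conv}\le T/\sqrt{M-1}$, and (6) gives $\gamma d_{\rm conv}<\eta/\sqrt s\le d$. □

**Lemma 2.8** *In a regular call, every optimal vertex for (10) is a hub. The same holds for a surrogate objective formed at a trap.*

*Proof* All hubs have the same value in (10). A trap costs at least $\sqrt p$ more, and every other route in the face costs at least $p^2$ more.

Since $\epsilon\le\epsilon_0$, the additional terms of the surrogate involve no guides. Their sum is thus the same at all hubs. It differs from that value by at most $q$ at a trap, and by at most $p$ at any route. For large $p$ we have $w'\sqrt p>q$ and $w'p^2>p$.

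For both objectives, then, the hubs are exactly the optimal routes. A flow supported on hubs forces $\mathbf r=\mathbf 0$ and satisfies all the cuts. The optimal face is therefore the convex hull of the hubs. □

*Proof of Theorem 2.2* Only the count in property 3 remains. Consider a call that starts out regular at level $\ell$. By Lemma 2.8, it starts at a hub.

Suppose the call is regular, is at a live station, and has $E\ne\{1,\dots,N\}$. By Sect. 2.6, rounding fails at a trap $j\notin E$. By Lemma 2.7, the call then dives on pattern $j$.

By (8) and (9), the only routes in the face with $\Delta_j(\mathbf y^\ell)=0$ are those with $\mu_{\ell j}=1$. If $\ell=L$, there are none, and the subproblem is LP-infeasible. If $\ell<L$, these routes have $\mathbf y^\ell=\mathbf e^j$ and satisfy all the cuts indexed by $E$, by (8). The subproblem's relaxation is then exactly $P(j_1,\dots,j_{\ell-1},j)$, and the new call starts out regular at level $\ell+1$.

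In both cases the subproblem has $\nu=0$, so it contains no feasible solution. The procedure therefore adds $\Delta_j(\mathbf y^\ell)\ge1$, and the call is regular again, with $j$ added to $E$. Step 5 returns to a live station: backtracking does so by Lemma 2.5, and either kind of reoptimization does so by Lemma 2.8.

The call thus dives on all $N$ patterns without finding a solution. By downward induction on $\ell$, these dives and their descendants comprise at least $N^{L-\ell+1}$ diving steps. The root makes at least $N^L$ before it can succeed. Since $p=(1+\kappa)qL+O(\log L)$, the first inequality of (5) gives $N^L\ge\rho^p$ for large $L$. □

## 3 Implementation issues

### 3.1 Restoring the enumeration bound

Corollary 2.3 shows that even a modest limit on the block size can leave the procedure exponentially slower than enumeration. It is more effective to prevent the faces from overlapping.

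Modify step 2 as follows. At each point of the scan, the inherited fixings and the current $Q_0,Q_1$ form a partial assignment. The first time a partial assignment is met, choose the next variable by the original rule and record the choice. Whenever the same partial assignment recurs, use the recorded variable. Round it to its nearest integer and apply the depth test as before.

**Proposition 3.1** *With this rule and unlimited blocks, the first block of a run is unchanged, every block contains a fractional variable, and a run has at most $2^{p+1}-2$ diving steps.*

*Proof* The first scan uses no earlier records. In any scan, up to and including the first fractional variable, the numerator of $d$ is at least $1/2$ and its denominator is at most $\sqrt p$. That variable is therefore accepted.

The records define a single binary tree of depth at most $p$, and the face of every dive is a non-root node of this tree. The proof of Proposition 1.1 does not depend on the scanning order, so no node is used twice. □

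### 3.2 Restarts and merit function selection

Eckstein and Nediak diversify their search by running several random merit functions and occasionally redrawing them. If at most $R$ functions are drawn from $\mathcal D$ in total, all are typical with probability at least $1-Re^{-\Omega(p)}$. Subexponentially many restarts, redraws or independent parallel runs therefore do not avoid the lower bound.

Theorem 2.2 does not cover their "shifted maximum" merit function, whose parameters depend on the current LP solution. Propositions 1.1, 1.2 and 3.1 hold for every merit function.

### 3.3 Scope of the bounds

The upper bounds count diving steps only, and do not bound the number of pivots or convexity cuts. All the results concern the procedure of Sect. 1.1, without temporary removal of cuts to a pool. The constants in Sect. 2 are very large, so the lower bound is an asymptotic statement and does not predict behavior on standard test sets.

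Two questions remain open. The first is the coefficient of $(\ln s)/s$ in Corollary 2.3, which lies between 2 and 3. The second is the smallest block limit for which the worst-case base exceeds 2, which lies between 2 and 6.
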